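# On the existence of exact LMI conditions for robust Lyapunov functions of gene regulatory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider piecewise affine gene regulatory networks, on a bounded state space, whose production rates range over a polytope. Pasquini and Angeli gave linear matrix inequalities (LMIs) that are sufficient for a parameter dependent piecewise quadratic function to be non-increasing for every system in the polytope. We determine when such conditions can be made exact. Take $n\ge2$ genes, polynomials of degree $d\ge2$ in the state and $q\ge1$ in the parameters, and any transient domain whose production rate is uncertain. The functions that are robustly non-increasing in that domain can be described by finitely many LMIs, with auxiliary variables, if and only if $(n,d,q)=(2,2,1)$. In that case the description extends to the whole network, sliding modes included, provided the state transition graph is fixed and no focal point lies on a threshold. A two-gene example shows that the exact conditions can succeed where the earlier ones admit only constant solutions.

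## I. INTRODUCTION

The production rates of a gene regulatory network (GRN) are rarely known accurately, so a stability certificate should hold over a range of values. The piecewise affine model of [1], [2] suits this purpose, since its state transition graph (STG) is constant on large sets of parameters.

In [3] and [4] Pasquini and Angeli used LMIs to compute piecewise quadratic Lyapunov functions for this model. In [5] they let the production rates vary in a polytope. They assign one function to each vertex and impose additional LMIs, so that convex combinations of these functions serve the intermediate systems. The additional LMIs are a multi-convexity condition of the kind used in [7]. In [6] they derived convergence properties from such functions. These robust conditions are only sufficient, and one may ask whether larger LMIs could remove their conservatism.

Linear systems suggest a positive answer. In [8] and [9] the authors reduce conservatism through polynomial dependence on the parameters. With two vertices, the robust Lyapunov inequality of a linear system is a matrix polynomial inequality on an interval. It therefore has an exact LMI form in every dimension and degree [10].

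On the other hand, in [11] Scheiderer found convex semialgebraic sets with no LMI description, and in [12] Fawzi gave a more elementary method for such results. In [13] Bodirsky, Kummer and Thom showed that the quadratic polynomials non-negative on $\mathbb R^4_+$ form such a set. Obstructions to convexifying control problems, for instance robust stabilization, are studied in [14]. The sets considered here are already convex.

We locate the boundary for the approach of [5]. For two genes on a bounded state space, under a standard assumption on the focal points, its conditions can be replaced by exact ones, for any number of vertices. Adding a gene, or raising the degree in the state or in the parameters, makes this impossible in **every** bounded transient domain with uncertain production, however small the uncertainty. The negative result concerns descriptions of the set of all admissible functions. It does not exclude tests that only decide whether one exists.

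Sections II and III give the background and the model, and Section IV states the problem and the results. Section V proves the negative part and Section VI the positive part. Section VII contains two examples and Section VIII concludes.

## II. NOTATION AND MATHEMATICAL BACKGROUND

We write $S_L=\{\lambda\in\mathbb R^L_+:\sum_k\lambda_k=1\}$. The notation $u\asymp v$ means that each of $u,v$ is at most a positive constant times the other.

A *spectrahedral shadow*, or simply a *shadow*, is a set $\{v:\exists w,\ M(v,w)\succeq0\}$, with $M$ an affine symmetric matrix function. Shadows are preserved by finite intersections, linear images and linear preimages. The closure of a shadow is a shadow [15].

For a finite-dimensional space $\mathcal L$ of polynomials and a semialgebraic set $Z$, let
$$\mathcal P(\mathcal L,Z)=\{p\in\mathcal L: p\ge0\text{ on }Z\}.$$

**Definition 1.** A family of functions on $Z$ is *uniformly a sum of squares* (USOS) if there is a finite-dimensional space $U$ of real functions on $Z$ such that each member is a sum of squares of elements of $U$. ∎

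This property survives finite unions, sums, substitutions, and multiplication by a fixed non-negative function. It can be checked separately on finitely many sets covering $Z$, by making them disjoint and extending functions by zero.

By the matrix Markov–Lukács theorem [10], the forms $v^TM(\sigma)v$ are USOS when $M$ ranges over the matrix polynomials of bounded size and degree that are positive semidefinite on a fixed interval or half-line. In particular, finitely many segments of $Z$ can be ignored when checking that $\mathcal P(\mathcal L,Z)$ is USOS.

The next lemma is a form of the factorization theorem of [16], as used in [11], [12].

**Lemma 1.** $\mathcal P(\mathcal L,Z)$ is a shadow if and only if it is USOS. In that case $U$ can be chosen to consist of semialgebraic functions.

*Proof.* Let $u$ be a basis of $U$. The identity $p=u^TGu$ on $Z$ is linear in $(p,G)$, and together with $G\succeq0$ it describes the cone.

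Conversely, let $\{(p,w):M(p,w)\succeq0\}$ project onto the cone. After passing to the affine hull of this set and removing the common kernel of $M$, we may assume that $M\succ0$ somewhere. For each $z\in Z$, semidefinite duality gives $Y(z)\succeq0$ and $y(z)\ge0$ such that
$$p(z)=\operatorname{tr}\big(Y(z)M(p,w)\big)+y(z)$$
on the affine hull. They can be chosen semialgebraic in $z$. At feasible points the trace is $\|Y(z)^{1/2}M^{1/2}\|_F^2$. So the entries of $Y^{1/2}$, together with $\sqrt y$, span a suitable $U$. ∎

## III. PIECEWISE AFFINE MODEL OF A GRN

Following [1], [2], the concentrations of $n$ proteins satisfy
$$\dot x=f(x)-Cx,\qquad C=\operatorname{diag}(c_1,\dots,c_n),\quad c_i>0 .$$
The function $f\ge0$ is built from the step functions $s^+(x_i,\theta)$ and $s^-(x_i,\theta)$, the indicators of $x_i>\theta$ and $x_i<\theta$. We work on a box $\Omega=\prod_i[0,M_i]$ with $M_i>\max f_i/c_i$. It is positively invariant and every solution enters it. Thus all domains are bounded here, whereas [5] also allows unbounded ones.

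The threshold hyperplanes divide $\Omega$ into full-dimensional *regulatory domains* and lower-dimensional *switching domains*. In a regulatory domain $D$ the production rate is a constant $f_D$, and solutions move towards the *focal point* $C^{-1}f_D$. The domain is a *sink* if it contains its focal point.

On a switching domain, solutions are understood in the sense of Filippov [17]. The *sliding directions* are the convex combinations of the adjacent vector fields that are tangent to the domain. The STG records the direct transitions between domains.

## IV. PROBLEM FORMULATION

Given production rates $f^1,\dots,f^L$ with common thresholds, consider the systems
$$\Sigma^\lambda:\quad\dot x=f^\lambda(x)-Cx,\qquad f^\lambda=\sum_{k=1}^L\lambda_kf^k,\quad\lambda\in S_L,$$
on a common box $\Omega$. In a regulatory domain $D$, write $F(x,\lambda)=f^\lambda_D-Cx$.

**Definition 2.** $D$ is *transient* if some component of $F$ has no zero on $\overline D\times S_L$. It is *uncertain* if $f_D^1,\dots,f_D^L$ are not all equal. ∎

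For statements about whole networks we use the assumption of [5], with the usual exclusion of borderline focal points.

**Assumption 1.** The STG does not depend on $\lambda$, and no focal point of any $\Sigma^\lambda$ lies on a threshold hyperplane. ∎

Under Assumption 1 every non-sink regulatory domain is transient, since a threshold hyperplane separates it from all its focal points.

Let $\mathcal V_{d,q}$ be the space of polynomials $V(x,\lambda)$ of degree at most $d$ in $x$ and at most $q$ in $\lambda$. Define
$$h_V=-\nabla_xV\cdot F,\qquad \mathcal K_D^{d,q}=\{V\in\mathcal V_{d,q}:h_V\ge0\text{ on }\overline D\times S_L\}.$$

The functions of [5] are $V=\sum_k\lambda_kV^k$ with $V^k$ quadratic, so $(d,q)=(2,1)$. The LMIs (41) and (64) of [5] enforce on $D$ the inequalities
$$\nabla V^k\cdot(f^k_D-Cx)\le0,\qquad(\nabla V^j-\nabla V^k)\cdot(f^j_D-f^k_D)\ge0. \tag{1}$$
They make $h_V$ non-negative at the vertices of $S_L$ and concave along its edge directions. Hence they define a subset of $\mathcal K_D^{2,1}$.

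**Problem 1.** Determine when $\mathcal K_D^{d,q}$ itself is a shadow. ∎

**Theorem 1.** Let $n\ge2$, $d\ge2$ and $q\ge1$, and let $D$ be a bounded, transient and uncertain regulatory domain. Then $\mathcal K_D^{d,q}$ is a shadow if and only if $(n,d,q)=(2,2,1)$.

By a *robust piecewise quadratic Lyapunov function* we mean a choice of $V_D\in\mathcal V_{2,1}$, for each non-sink regulatory domain, such that:

1. $V_D\in\mathcal K_D^{2,1}$;
2. adjacent pieces agree on a prescribed set of switching domains, which includes those with sliding directions;
3. for each $\lambda$, the function is non-increasing along the sliding directions of $\Sigma^\lambda$, wherever it is defined.

Sink domains are omitted, as proposed in [5].

**Theorem 2.** For $n=2$, on the bounded box $\Omega$ and under Assumption 1, the robust piecewise quadratic Lyapunov functions form a shadow, for every $L$.

## V. CASES WITH NO EXACT LMIs

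Let $\mathcal A_{i,j}$ be the space of polynomials of degree at most $i$ in $z$ and at most $j$ in $s$. Put $\mathcal B=\mathcal A_{1,2}+\mathcal A_{2,1}$. This space is invariant under affine changes of each variable.

### A. An obstruction in two variables

The reduction to fractional powers in the next proof is a local version of the criterion in [13, Theorem 3.15]. The use of a Fermat polynomial follows the treatment of the Horn form in [13, Example 3.4].

**Lemma 2.** Let $J\subset\mathbb R$ be a finite union of intervals that contains $[0,1]$ and is disjoint from $(-1,0)$. Then $\mathcal P(\mathcal B,J\times[0,1])$ is not a shadow.

*Proof.* For $\varepsilon>0$ let
$$\ell=z+s-1,\qquad p_\varepsilon=\ell^2+2\varepsilon zs\,\ell+\varepsilon^2\in\mathcal B .$$
This polynomial is non-negative where $zs\ell\ge0$ and where $|zs|\le1$. It is therefore non-negative on $\mathbb R^2_+$ and on $\{s\ge0,\ z+s\le0\}$. Hence $p_\varepsilon(z/a,s/b)$ belongs to the cone whenever $0<a\le b$.

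Suppose that the cone is a shadow, and take the semialgebraic space $U$ of Lemma 1.

*Step 1: reduction to monomials.* Call $u\in U$ null if, for every small $s>0$, it vanishes for all sufficiently small $z>0$. If $u$ is not null, there are rationals $r,r'$ such that
$$\lim_{s\to0^+}\lim_{z\to0^+}z^{-r}s^{-r'}u(z,s)$$
is finite and non-zero. This is Puiseux's theorem, applied first in $z$ and then to the leading coefficient. The exponent $r$ is constant for small $s$, because a polynomial equation for $u$ allows only finitely many values, each taken on a semialgebraic set.

Functions with distinct pairs $(r,r')$ are independent modulo null functions. Cancelling a common leading term gives a null function or a lexicographically larger pair. So $U$ is spanned by null functions and by functions $u_1,\dots,u_N$ with distinct pairs $(r_i,r_i')$ and limit $1$.

By a diagonal argument, choose $(a_k,b_k)\to0$ with $a_k\le b_k$ so that two properties hold at every positive rational point $(z,s)$. First, the null functions vanish at $(a_kz,b_ks)$ for large $k$. Second,
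$$m_k(z,s):=\big(a_k^{-r_i}b_k^{-r_i'}u_i(a_kz,b_ks)\big)_i\longrightarrow m(z,s):=\big(z^{r_i}s^{r_i'}\big)_i .$$

The sums of squares for $p_\varepsilon(z/a_k,s/b_k)$ give matrices $G_k\succeq0$ with $p_\varepsilon=m_k^TG_km_k$ at each such point, for large $k$. Evaluating at $N$ points where the vectors $m$ are independent shows that $G_k$ is bounded. Passing to a limit,
$$p_\varepsilon=\sum_jw_j^2,$$
where the $w_j$ are combinations of the monomials in $m$. These monomials do not depend on $\varepsilon$.

*Step 2: contradiction.* Extreme terms of a sum of squares cannot cancel, so every exponent that occurs satisfies
$$0\le r,r'\le1,\qquad r+r'\le3/2. \tag{2}$$
Let $\nu$ be a common denominator of all $r_i,r_i'$. Let $W$ be spanned by the monomials with exponents in $\nu^{-1}\mathbb Z^2$ satisfying (2).

Put $z=X^\nu$ and $s=Y^\nu$. An element of $W$ vanishing on the segment $\{\ell=0\}\cap\mathbb R^2_+$ is divisible by the irreducible polynomial $X^\nu+Y^\nu-1$. It has degree at most $\nu$ in each variable, so it is a constant multiple of $\ell$.

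Write $W=\mathbb R\ell\oplus W'$. The root mean square over the segment is then a norm on $W'$. If $w_j=\mu_j\ell+v_j$ with $v_j\in W'$, restriction to the segment gives $\sum_j\|v_j\|^2=\varepsilon^2$.

By (2), the terms $\ell^2$ and $\ell v_j$ have total degree at most $5/2$. The coefficient of $z^2s$ in $\sum_jw_j^2$ thus comes only from $\sum_jv_j^2$. It is at most $K\varepsilon^2$, with $K$ independent of $\varepsilon$. In $p_\varepsilon$ this coefficient is $2\varepsilon$, a contradiction for small $\varepsilon$. ∎

### B. Restriction to an edge of the domain

We now prove the "only if" part of Theorem 1. Number the genes so that $F_1$ has no zero, and the vertices so that $f_D^1\ne f_D^2$. Fix a corner $\theta$ of $\overline D$ and put
$$y_i=|x_i-\theta_i|,\qquad \Delta=y_1+\dots+y_{n-1}+\lambda_3+\dots+\lambda_L .$$
These functions are affine on $\overline D\times S_L$. The face $R=\{\Delta=0\}$ is a rectangle with coordinates $z=x_n$ and $s=\lambda_2$. On $R$ the velocities are affine functions
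$$F_i=\eta_i(s)\quad(i<n),\qquad F_n=\xi=u(s)-c_nz .$$

Let $\rho(V)=h_V|_R$. Taking $V=y_iA$ or $V=\int A\,dz$, with $A\in\mathcal A_{d-1,q}$, shows that the image of $\rho$ is
$$\mathcal I=\mathcal A_{d-1,q}\,\eta_1+\dots+\mathcal A_{d-1,q}\,\eta_{n-1}+\mathcal A_{d-1,q}\,\xi. \tag{3}$$
We claim that
$$\rho(\mathcal K_D^{d,q})=\mathcal P(\mathcal I,R). \tag{4}$$

Let $\varsigma$ be the constant sign of $\dot y_1$, and let $V_*=-\varsigma y_1(Ky_1+\Delta)\in\mathcal V_{2,1}$. Then $\rho(V_*)=0$, and for large $K$
$$h_{V_*}=|\dot y_1|(2Ky_1+\Delta)+\varsigma y_1\dot\Delta\ \ge\ |\dot y_1|\,\Delta .$$
If $\rho(V)\ge0$, Lipschitz continuity gives $h_V\ge-K'\Delta$ for some $K'$. Adding a large multiple of $V_*$ puts $V$ in $\mathcal K_D^{d,q}$ without changing $\rho(V)$. This proves (4).

It remains to find a cone of Lemma 2 as a linear section of $\mathcal P(\mathcal I,R)$. Note that $\mathcal B=\mathcal A_{1,2}+\mathcal A_{1,1}\xi$.

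* **$q\ge2$.** By (3), $\eta_1\mathcal B\subseteq\mathcal I$, and $\eta_1$ has no zero on $R$.

* **$n\ge3$.** Number the genes $2,\dots,n$ so that $f_D^2-f_D^1$ is non-zero in its first or second component. The determinant of the coefficients of $\eta_1,\eta_2$ is then a non-constant affine function of $(\theta_1,\theta_2)$. Choose a corner where it is non-zero. Then $\mathcal A_{1,1}\eta_1+\mathcal A_{1,1}\eta_2=\mathcal A_{1,2}$, so $\mathcal B\subseteq\mathcal I$.

* **$n=2$, $d\ge3$, $\eta_1$ constant.** Then $u$ is not constant, so $\mathcal B=\mathcal A_{2,1}+\mathcal A_{1,1}\xi\subseteq\mathcal I$.

* **$n=2$, $d\ge3$, $\eta_1$ not constant.** Now $\eta_1,\xi$ span the same space as $s-s^*,z-z^*$, for some $z^*$ and some $s^*\notin[0,1]$. So $\mathcal I$ contains $(z-z^*)^i(s-s^*)^j$ for all $0\le i,j\le2$ except $i=j=0$. Dividing by $(z-z^*)^2(s-s^*)^2$ gives the space $\mathcal B$ in the variables $1/(z-z^*)$ and $1/(s-s^*)$. The second ranges over a compact interval. The first ranges over an interval with a finite endpoint, or over two half-lines with a gap between them.

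In each case, affine changes of the variables give a cone of Lemma 2. By (4), $\mathcal K_D^{d,q}$ is not a shadow. ∎

**Remark 1.** In these cases every sufficient LMI condition rejects a non-empty open set of functions with $h_V>0$ on $\overline D\times S_L$. Indeed, the closure of the accepted set is a shadow, hence a proper closed subset of $\mathcal K_D^{d,q}$. The functions with $h_V>0$ form an open set, and they are dense in the cone because one of $\pm x_1$ is among them. ∎

## VI. EXACT LMIs FOR TWO GENES

Let $(n,d,q)=(2,2,1)$, and let $D$ be transient, with $F_1\ne0$.

### A. Reduction to rectangles

Fix $\lambda$. The focal point $\phi$ lies outside $\overline D$. Along a ray $x=\phi+tv$, the function $h_V/t=\nabla_xV\cdot Cv$ is affine in $t$. So it suffices to check $h_V\ge0$ for $x\in\partial D$.

Now fix $x$. On a slice of $S_L$ where $F_2/F_1$ is constant, $h_V/|F_1|$ is affine in $\lambda$. The slice is defined by one linear equation, so its vertices lie on edges of $S_L$. So it suffices to check those edges.

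We are left with finitely many rectangles $R=I\times[0,1]$, each the product of a side of $D$ and an edge of $S_L$. As in (3),
$$h_V|_R\in\mathcal A_{1,1}\xi+\mathcal A_{1,1}\eta,\qquad \xi=u(s)-cz,\quad\eta=\eta(s),$$
and $\xi,\eta$ have no common zero in $R$.

If $\eta\equiv0$, non-negativity is a sign condition at the four corners. If $u$ and $\eta$ are both constant, $h_V$ is affine in $s$, and two univariate conditions remain. Both cases give shadows.

Otherwise, regard $h_V|_R$ as a cubic form on the projective plane. It vanishes at the points at infinity $P_1,P_2$ of the two axes, and at the common zero $P_3$ of $\xi$ and $\eta$. These points are distinct and lie outside $R$.

By Lemma 1, it suffices to show that the cubics through $P_1,P_2,P_3$ that are non-negative on $R$ are USOS. We do this by covering $R$ with triangles and strips.

### B. Certificates

Consider
$$p=A(\tau)+2B(\tau)X+E(\tau)X^2\ \ge0\quad\text{on }\mathbb R^2_+, \tag{5}$$
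where $A,B,E$ are quadratics with coefficients $A_j,B_j,E_j$ of $\tau^j$. Then $A$, $E$ and $\Phi:=B+\sqrt{AE}$ are non-negative for $\tau\ge0$.

Put $\sigma=\sqrt\tau$. A *certificate* on an interval is a polynomial $g(\sigma)$ of degree at most four with $g^2\le AE$ and $B+g\ge0$ there. Since
$$p=(A-2gX+EX^2)+2(B+g)X,$$
the polynomials with a certificate on a fixed interval are USOS for $\tau$ in that interval and $X\ge0$. They form a closed set, because $g^2\le AE$ bounds the coefficients of $g$.

**Lemma 3.** If $E_1,B_0,B_2\ge0$, then (5) has a certificate on $[0,\infty)$.

*Proof.* By closedness, we may add a small multiple of $(1+\tau^2)(1+X)^2$ and assume $A,E,B_0,B_2>0$. Then $\Phi/\tau$ attains its minimum at some $\tau_0=\sigma_0^2>0$. Decrease $B_1$ until this minimum is zero. A certificate for the new $B$ also serves for the old one.

The rest of the proof uses only the sign conditions and $\Phi(\tau_0)=\Phi'(\tau_0)=0$. Define
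$$\gamma=\gamma_0+\gamma_1\sigma+\gamma_2\sigma^2,\qquad\gamma_j=E_j\sigma_0^j/\sqrt{E(\tau_0)}\ge0 .$$
By Cauchy–Schwarz, $\gamma^2\le E$, with equality at $\tau_0$. If $A_1\ge0$, define $\ell$ from $A$ in the same way. If $A_1<0$, then $A$ is positive on $\mathbb R$, and we let $\ell=\ell_0+\ell_1\tau$ be the tangent to $\sqrt A$ at $\tau_0$. In both cases $\ell^2\le A$.

Thus $g=\ell\gamma$ satisfies $g^2\le AE$ and is tangent to $\sqrt{AE}$ at $\tau_0$. Hence
$$B+\ell\gamma=\sum_{j=0}^4N_j\sigma^j=(\sigma-\sigma_0)^2\nu,\qquad\nu=\nu_0+\nu_1\sigma+\nu_2\sigma^2,$$
where
$$N_4=\nu_2,\quad N_3=\nu_1-2\sigma_0\nu_2,\quad N_1=\sigma_0^2\nu_1-2\sigma_0\nu_0,\quad N_0=\sigma_0^2\nu_0. \tag{6}$$

As $\ell(\tau_0)>0$, there are three possibilities:

* $\ell$ has non-negative coefficients, and $N_0,N_3,N_4\ge0$;
* $\ell_0<0<\ell_1$, and $N_3,N_4\ge0\ge N_1$;
* $\ell_1<0<\ell_0$, and $N_0,N_1\ge0\ge N_3$.

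In each case (6) gives $\nu_0,\nu_1,\nu_2\ge0$. ∎

### C. Triangles

**Lemma 4.** Let $T$ be a triangle, and let $P_1,P_2,P_3$ be points outside $T$, one on the line of each side. Let $\mathcal L$ be the space of cubics through them. Then $\mathcal P(\mathcal L,T)$ is USOS.

*Proof.* The cone is closed and pointed, so it suffices to treat each $p$ spanning an extreme ray.

Use homogeneous coordinates with $T=\{y_1,y_2,y_3\ge0\}$ and $P_i$ on $y_i=0$. On each side, $p$ is a fixed positive linear form times a quadratic. Scale so that $P_3=(1:-1:0)$, and let $e=y_1+y_2$. Write
$$p=eQ_0+y_3p_2+y_3^2p_1+y_3^3p_0,$$
where $Q_0$ is a quadratic form in $(y_1,y_2)$ and $p_j$ is a form of degree $j$. Then
$$Q:=p(y_1,y_2,te)/e=Q_0+tp_2+t^2ep_1+t^3e^2p_0 \tag{7}$$
is a quadratic form in $(y_1,y_2)$. In the basis $(e,y_1)$ its coefficients have degrees at most $3,2,1$ in $t$. So its discriminant has degree at most four.

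*Case 1: $p$ vanishes at a vertex.* Relabel so that $p_0=0$. Then $ep_1$ has non-negative coefficients. On $y_2=0$, the quadratic $p/y_1$ has non-negative outer coefficients and vanishes at $P_2$, where $y_1y_3<0$. Its middle coefficient, which is the coefficient of $y_1^2$ in $p_2$, is therefore non-negative. The same holds for $y_2^2$. Lemma 3 applies to (7), with $X=t$ and $\tau=y_2/y_1$.

*Case 2: $p$ is positive at the vertices and vanishes on a line meeting $T$.* The line crosses the interior. So $p=l^2l'$ with $l,l'$ linear and $l'\ge0$ on $T$. These cubics are USOS.

*Case 3: all other $p$.* Each side carries at most one zero, which is a double root of its quadratic factor. Interior zeros are singular points of $p$. There is at most one singular zero in $T$, since a cubic vanishes on the line joining two singular points.

We describe $p$ near each zero, in centred affine coordinates $(v,w)$. At a boundary zero we take $T$ to be locally $\{w\ge0\}$.

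* At a non-singular zero, $p\asymp v^2+w$.
* At a singular zero with definite Hessian, $p\asymp v^2+w^2$.
* At a singular zero with degenerate Hessian, $p$ is a non-zero multiple of a cube along a null direction. So the zero lies on a side and this direction is transversal. Taking it as the $w$-axis gives $p\asymp v^2+w^3$.

For $\tilde p\in\mathcal L$, the local bound $\tilde p=O(p)$ amounts to $2$, $3$ and $5$ linear conditions, respectively. If it holds at all zeros, then $p\pm\varepsilon\tilde p\ge0$ for small $\varepsilon$, so $\tilde p$ is a multiple of $p$.

There must be a singular zero $o$, since otherwise $\tilde p=y_1y_2y_3$ would satisfy all the bounds. Moreover $\dim\mathcal L\ge7$, so there are at least six conditions. After relabelling, one of the following holds:

* (a) the sides $y_1=0$ and $y_2=0$ both carry a zero other than $o$;
* (b) $o$ is degenerate and lies on $y_2=0$, and the side $y_1=0$ carries a zero.

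In both cases $Q=\alpha^2y_1^2+2by_1y_2+\beta^2y_2^2$, where $b$ is a cubic in $t$ and
$$\alpha=\alpha_0\sqrt{e_1(t)}\,(t-r_1),\qquad\beta=\beta_0\sqrt{e_2(t)}\,(t-r_2).$$
Here $\alpha_0,\beta_0,r_1,r_2>0$, and $e_1,e_2$ are fixed affine functions, positive on $[0,\infty)$. With $G_\pm=b\pm\alpha\beta$,
$$Q=(\alpha y_1\mp\beta y_2)^2+2G_\pm y_1y_2. \tag{8}$$

One of $G_\pm$ has a multiple zero in $[0,\infty)$. In case (a), $y_1y_2>0$ and $|\alpha|y_1=|\beta|y_2$ at $o$. One of the squares in (8) vanishes there, so the corresponding $G_\pm$ vanishes together with its derivative. In case (b), $\alpha=b=0$ at $r_1$, and degeneracy of the Hessian means $(b')^2=(\alpha'\beta)^2$ there.

Since $b+|\alpha\beta|\ge0$, we have $G_-\ge0$ between $r_1$ and $r_2$, and $G_+\ge0$ on the rest of $[0,\infty)$. Suppose both take negative values on $[0,\infty)$. Being analytic, $G_+$ then has two zeros of odd order and $G_-$ has one. With the multiple zero, $G_+G_-$ has at least five zeros counted with multiplicity. But $G_+G_-=b^2-\alpha^2\beta^2$ is a non-zero polynomial of degree at most four.

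So one of $G_\pm$ is non-negative. If $\zeta=\sqrt{e_1/e_2}$ is constant, it is a cubic in $t$. Otherwise it is a rational function of $\zeta$, with fixed denominator and bounded degree. In both cases (8) gives a USOS family. ∎

### D. Strips

Triangles of this kind degenerate near a line joining two of the points $P_i$. The next lemma covers that region.

**Lemma 5.** Let $\kappa>0$, $m=\min(\kappa,1/\kappa)$ and $\delta=(m^2/100)^2$. The polynomials (5) that vanish at $(X,\tau)=(-1,0)$ and $(-\kappa,-1)$ are USOS on $\{X\ge0,\ 0\le\tau\le\delta\}$.

*Proof.* The two zeros give
$$2B_0=A_0+E_0,\qquad 2B(-1)=A(-1)/\kappa+\kappa E(-1).$$

Suppose first that $2A_0+\delta A_1\ge0$ and $2E_0+\delta E_1\ge0$. Substituting $\tau=\delta/(1+Y)$ gives
$$(1+Y)^2p=p(X,\delta)+\big(2p(X,0)+\delta\,\partial_\tau p(X,0)\big)Y+p(X,0)Y^2 .$$
Lemma 3 applies, with $(Y,X)$ in place of $(X,\tau)$.

Otherwise, by the symmetry $X\mapsto1/X$, assume $2A_0+\delta A_1<0$. We construct a certificate on $[0,\delta]$.

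*Step 1: normalization.* By closedness, we may add a small multiple of $(X+1)(X+\kappa)$ and assume $A,E>0$ on $[0,\infty)$. As $A_1<0$, we can scale so that $A_2=1$. Then $A(\delta)\le\delta^2$ and $A(-1)\ge1$.

Subtract a non-negative multiple of $\tau$ from $B$, so that $\Phi/\tau$ has minimum zero on $(0,\delta]$, attained at $\tau_0=\sigma_0^2$. If $\tau_0=\delta$, also subtract the non-negative multiple of $\tau(\delta-\tau)$ that makes $\Phi'(\delta)=0$. It suffices to certify the new $B$.

These operations preserve $B_0$, and do not decrease $B_2$ or $B(-1)$. So $\Phi(\tau_0)=\Phi'(\tau_0)=0$ and
$$\Phi(\delta)\ge0,\qquad B_2\ge-\sqrt{E_2},\qquad2B(-1)\ge1/\kappa+\kappa(E_2-E_1). \tag{9}$$

Let $\ell=\ell_0+\ell_1\tau$ be the tangent to $\sqrt A$ at $\tau_0$. Then $\ell^2\le A$ and $|\ell_1|\le1$.

If $E_1<0$, let $g$ be $\ell$ times the tangent to $\sqrt E$ at $\tau_0$. Then $g^2\le AE$, and $B+g$ is a multiple of $(\tau-\tau_0)^2$. It is non-negative at $0$ because $B_0\ge\sqrt{A_0E_0}$, so $g$ is a certificate. If $E_1\ge0$ and $B_2\ge0$, the construction in Lemma 3 gives a certificate. We may thus assume $E_1\ge0$ and $B_2<0$.

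*Step 2: estimates.* Put $\Lambda=\sqrt{E(\tau_0)}$ and $H=1+E_1+E_2$. The identity $\Phi(\tau_0)-\tau_0\Phi'(\tau_0)=0$ gives
$$0<B_0\le B_0-B_2\tau_0^2=\tau_0\ell_1\Lambda-\ell(\tau_0)\frac{2E_0+E_1\tau_0}{2\Lambda}. \tag{10}$$
Hence $\ell_1>0$ and $E_0\le2B_0\le2\tau_0\Lambda$. It follows that
$$\Lambda^2\le2\tau_0\Lambda+\tau_0(H-1)\le\Lambda^2/2+\tau_0H .$$
So $\Lambda^2\le2\tau_0H$ and $E(\delta)\le3\delta H$.

From $\Phi(\delta)\ge0$ we get $-B_1\le B_0/\delta+\sqrt{E(\delta)}$. Therefore
$$B(-1)\le2\Lambda+\sqrt{3\delta H}\le5\sqrt\delta\,H .$$
The last inequality of (9) now gives $m(H-E_1)-E_1/m\le mH/2$, and so
$$E_1\ge m^2H/4 .$$

In particular $E_2\tau_0\le E_1$, so $\Lambda^2\le2(2E_0+E_1\tau_0)$. Using (10), and with $\gamma$ as in Lemma 3, we obtain
$$\ell(\tau_0)\le4\tau_0\ell_1,\qquad\gamma_1=E_1\sigma_0/\Lambda\ge m^2\sqrt H/8. \tag{11}$$

*Step 3: the certificate.* Let $\omega=0$ if $\ell_1\ge1/4$, and $\omega=1/4$ otherwise. Put $\tilde\ell=\ell+\omega(\sigma-\sigma_0)^2$. Then
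$$A-\tilde\ell^2=(\sigma-\sigma_0)^2\big[(1-\ell_1^2)(\sigma+\sigma_0)^2-2\omega\ell-\omega^2(\sigma-\sigma_0)^2\big].$$
For $\omega=0$ this is non-negative. For $\omega=1/4$, (11) gives $\ell\le\tau_0+\tau\le(\sigma+\sigma_0)^2$. The bracket is then at least $(\tfrac{15}{16}-\tfrac12-\tfrac1{16})(\sigma+\sigma_0)^2$. So $g=\tilde\ell\gamma$ satisfies $g^2\le AE$.

Finally, $B+g=(\sigma-\sigma_0)^2(\nu+\omega\gamma)$, with $\nu$ as in (6). Here $N_0\ge B_0-\sqrt{A_0E_0}\ge0$, $N_3=\ell_1\gamma_1$ and $N_4\ge B_2\ge-\sqrt H$. For $0\le\sigma\le\sqrt\delta$, (6) and (11) give
$$\nu+\omega\gamma\ \ge\ \sigma\big[(\ell_1+\omega)\gamma_1-(\sigma+2\sigma_0)\sqrt H\big]\ \ge\ \sigma m^2\sqrt H\Big(\frac1{32}-\frac3{100}\Big)\ \ge\ 0 .$$
Thus $g$ is a certificate. ∎

### E. Non-increasing in regulatory domains

We return to the rectangle $R$ of Section VI-A. Suppose that $P_3=(z^*,s^*)$ is finite and that an axis-parallel line through it meets $R$. Only one such line can do so. The roles of $z$ and $s$ are symmetric, so let it be $z=z^*$, with $s^*\notin[0,1]$.

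For each endpoint $z_1\ne z^*$ of $I$, substitute
$$z=z^*+(z_1-z^*)\frac{\tau}{1+\tau},\qquad s=\frac X{1+X},$$
and multiply the cubic by $(1+\tau)^2(1+X)^2$. The result has the form (5). It vanishes at $\tau=0$, $X=s^*/(1-s^*)<0$. It also vanishes at $\tau=X=-1$, because a cubic has no term $z^2s^2$. After rescaling $X$, Lemma 5 applies. So the family is USOS on a fixed neighbourhood of this line in $R$.

The rest of $R$, or all of it if no such line exists, is covered by at most two closed rectangles $R'$ on which the lines through $P_3$ are oblique. Consider a point of $R'$ and a quadrant at that point which lies locally in $R'$.

If the line from the point to $P_3$ does not enter the quadrant, a nearby line through $P_3$ cuts a small triangle from it. Otherwise the line divides the quadrant into two sectors, and an axis-parallel line cuts a small triangle from each. Every such triangle has one side line through each of $P_1,P_2,P_3$.

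These triangles cover a neighbourhood of the point in $R'$. By compactness, finitely many cover $R'$, and Lemma 4 applies to each. The family is therefore USOS on $R$. By Lemma 1, $\mathcal K_D^{2,1}$ is a finite intersection of linear preimages of shadows. This completes the proof of Theorem 1. ∎

This direction did not require $D$ to be uncertain.

### F. Continuity and sliding modes

To prove Theorem 2 it remains to treat conditions 2 and 3. Continuity consists of linear equations. At a switching domain that is a single point, the only possible sliding direction is zero.

Consider a one-dimensional switching domain, with coordinate $z\in I$. By Assumption 1, the two adjacent normal velocities have constant signs on $S_L$. If the signs agree, there is no sliding. If they differ, the sliding velocity is unique and equals $c(\psi(\lambda)-z)$, with $c>0$ and $\psi$ rational without poles on $S_L$. Condition 3 reads
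$$\big(a_1(\lambda)z+a_0(\lambda)\big)\big(z-\psi(\lambda)\big)\ge0\quad\text{on }\overline I\times S_L, \tag{12}$$
where $a_1z+a_0=\partial_zV$ and $a_0,a_1$ are affine.

If $z-\psi$ does not change sign, (12) is a sign condition on $a_1z+a_0$ at the vertices of $\overline I\times S_L$.

Otherwise $\psi(\lambda)$ lies in the interior of $I$ for an open set of parameters. There (12) forces $a_1\psi+a_0=0$, and this rational identity then holds on all of $S_L$. It is linear in $V$. Under it, (12) reduces to $a_1\ge0$ at the vertices of $S_L$.

Conditions 2 and 3 are thus polyhedral, and Theorem 2 follows. ∎

## VII. EXAMPLES

### A. Two genes

Take unit degradation rates, $\Omega=[0,4]^2$, and one threshold at $2$ for each gene. With $y=x-(2,2)$, let $\dot y=v_r(y)-y$, where $v_r$ equals
$$(-r,\,1),\qquad(1-2r,\,-1),\qquad(1,\,-1),\qquad(1,\,r)$$
in the first, second, third and fourth quadrant. Let $r\in[3/4,5/4]$, so that $L=2$. Assumption 1 holds. The quadrants form a cycle of the STG, and we prescribe continuity on the four half-axes.

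Write $y_i^\pm=\max(\pm y_i,0)$. The function
$$V=r\,y_1^++y_1^-+(2r-1)\,y_2^++y_2^-$$
is continuous, positive definite and affine in $r$. In the first quadrant $h_V=V+(r-1)^2$, and in the others $h_V=V$. So $V$ satisfies the LMIs of Theorem 2, and it proves exponential convergence for every $r$.

By contrast, every continuous piecewise quadratic $W$ satisfying (1) is constant in $y$. Suppose not, and let $W_k$ be its non-zero homogeneous part of lowest degree $k\ge1$ in $y$. By (1), $h_W$ is non-negative and concave in $r$. The same holds for
$$h_0=\lim_{\varepsilon\to0^+}\varepsilon^{1-k}h_W(\varepsilon y,r)=-\nabla W_k\cdot v_r .$$

One turn of the flow $\dot y=v_r(y)$ multiplies $y$ by $(2r-1)/r^2$. For $r=1$ the orbits are closed, so $h_0(\cdot,1)=0$. A non-negative concave function with an interior zero vanishes identically. So $W_k$ is constant along these orbits for every $r$. For $r\ne1$ they tend to the origin, which gives $W_k=0$, a contradiction.

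### B. Three genes

Let $L=2$, $\Omega=[0,4]\times[0,2]^2$, and
$$\dot x_1=2+\lambda_2-x_1,\qquad\dot x_2=s^-(x_1,1)-x_2,\qquad\dot x_3=s^+(x_1,1)-x_3 .$$
Assumption 1 holds and there is no sliding. The domain $\{x_1>1\}$ is a sink, while $D=\{x_1<1\}$ is transient and uncertain. The robust piecewise quadratic Lyapunov functions of the network therefore form the cone $\mathcal K_D^{2,1}$. By Theorem 1 it is not a shadow, so Theorem 2 does not extend to three genes.

The obstruction comes from the dependence of $V$ on $\lambda$. For a single system, the ray argument of Section VI-A reduces the condition to the faces of $D$, each a union of two triangles. Non-negativity of a quadratic on a triangle is an exact LMI, because every copositive $3\times3$ matrix is the sum of a positive semidefinite and an entrywise non-negative matrix [18]. Hence the quadratic Lyapunov functions of each system form a shadow, and so do those common to all the systems.

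## VIII. CONCLUSIONS AND FUTURE WORK

We asked whether the robust conditions of [5] can be replaced by exact LMIs. Among the cases $n\ge2$, $d\ge2$, $q\ge1$, on a bounded, transient and uncertain domain, this is possible precisely for two genes, quadratic functions and affine dependence on the parameters. Under Assumption 1, continuity and sliding modes can then be included without loss.

The exact description was not optimized, and its number of blocks depends on the data through the covering of Section VI-E. It would be useful to find a small one, and to treat unbounded domains. For three or more genes, a natural next question is how fast the size of the LMIs must grow as their conservatism tends to zero.
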